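# Bosons and Fermions Together, but Neither Alone, Track the Weisfeiler–Leman Hierarchy with Constant-Size Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum graph neural network made of identical particles attaches features to unordered sets of vertices, whereas the Weisfeiler–Leman (WL) hierarchy is defined on ordered tuples. Distinguishable particles remove the mismatch, but their node size grows with the level. We show that exchange statistics decides whether this growth is necessary. Our setting extends the hybrid model of Raj et al.: linear layers alternate with arbitrary equivariant classical maps on the exact amplitudes of each vertex set. Each vertex holds at most one particle, and the particle number may vary below a cap. With 36 bosonic and 35 fermionic species, $k+1$ particles separate every pair of graphs that $k$-WL separates, for every $k\ge2$. The network depends only on $k$ and the number of vertices. With $s$ species of a single statistics and $k\ge 6s+8$, more than $(1+\frac1{2s+2})k-4s-9$ particles are necessary, even if bosonic and fermionic channels run side by side. At $k+1$ particles, seven qubits per node therefore suffice with mixed statistics, while pure statistics needs $\Theta(\log k)$. The results concern distinguishing power and make no claim about measurement cost.

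---

The distinguishing power of a graph neural network is usually measured against the Weisfeiler–Leman hierarchy, whose $k$-th level colours ordered $k$-tuples of vertices [2, 3]. Raj et al. [1] recently proposed a quantum graph neural network (QGNN) in which $j$ identical particles move on a register with one qubit per vertex. For $2\le j\le4$ they prove that, with a classical encoder between layers, it matches a set-based variant of the test. This leaves open how particle number relates to the level reached in the standard hierarchy.

The difficulty is that identical particles have no order. Sato [4] records a pair of graphs on which the set-based test of order three is weaker than 3-WL. Proper Jordan schemes show a related loss for symmetrised pair refinement [5]. For multisets, Zhao et al. [6] conjectured that nothing is lost. The direct remedy is to give every particle its own species, which costs about $\log_2k$ qubits per node. Features that transform nontrivially under local symmetries appear in classical architectures [7, 8], and multi-particle walks have been studied as isomorphism tests [9, 10]. These works do not determine whether a fixed set of species can serve all levels.

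In this work we show that it can, with one extra particle, and that the set must contain both bosons and fermions. The construction has two parts. The first is a statement about permutation groups: each one is the exact symmetry group of a state built from seven bosonic and seven fermionic species. The second is an aggregation procedure, needed because quantum layers add messages and addition loses information in such small feature spaces. It adapts the dynamic programming over subsets that Luks used for hypergraph isomorphism [11]. The lower bound modifies the graphs of Cai, Fürer and Immerman [3] so that part of their parity is carried by the order of the particles.

Section I gives the model and the statements. The Supplementary Information contains the proofs.

## I. Results

### A. The Weisfeiler–Leman hierarchy

Graphs are simple, undirected and uncoloured, with vertex set $[N]=\{1,\dots,N\}$.

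**Definition 1 ($k$-WL [2]).** Let $k\ge2$. The colour $c^0(\bar v)$ of a tuple $\bar v\in[N]^k$ records its equalities and adjacencies. Later colours are

$$
c^{t+1}(\bar v)=\Big(c^t(\bar v),\ \big(\{\!\{c^t(\bar v[i\mapsto y]):y\in[N]\}\!\}\big)_{i=1}^k\Big),
\tag{1}
$$

where $\bar v[i\mapsto y]$ has its $i$-th entry replaced by $y$. The test *separates* two graphs if their colour histograms differ in some round.

In this convention 2-WL has the power of ordinary message passing.

### B. Quantum graph neural networks with exchange statistics

**Definition 2 (Feature spaces).** Take $p$ bosonic and $q$ fermionic species. For $S\subseteq[N]$, the real space $M_{p|q}(S)$ has an orthonormal basis $|S,\sigma\rangle$, where $\sigma$ assigns a species to each vertex of $S$. A bijection $\gamma:S\to S'$ acts by

$$
\gamma|S,\sigma\rangle=\pm|S',\sigma\circ\gamma^{-1}\rangle .
$$

The sign is that of the permutation induced on the vertices carrying fermions, listed in increasing order on both sides.

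A *feature table* $\Psi$ has finitely many channels. Each channel holds a vector in $M_{p|q}(S)$ for every $S$ with $|S|\le j$. We write $\Psi_S$ for the entries at $S$. Two real channels represent a complex one, and we omit global normalisation.

**Definition 3 (Network with $j$ particles).** A network starts from the zero table and applies finitely many layers of two kinds.

*a. Local layers* replace $\Psi_S$ by $\Phi(G[S],\Psi_S)$. Here $G[S]$ is the induced subgraph, and $\Phi$ is any function that commutes with bijections of vertex sets.

*b. Linear layers* apply a matrix $K_G$, or its exponential. We require $K_{\gamma G}=\gamma K_G\gamma^{-1}$ for every relabelling $\gamma$. The block of $K_G$ between $S$ and $S'$ may depend on $G$ only through $G[S\cup S']$.

The output is $\sum_S\phi(G[S],\Psi_S)$, for any vector-valued function $\phi$ invariant under bijections.

A network is *pure with $s$ species* if each channel takes its values in $M_{s|0}$ or in $M_{0|s}$. Its layers may couple channels of the two kinds.

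The expressivity construction of [1] is pure with one species. Its encoder and embedding-register evolution are local layers, and its Johnson mixing is a linear layer. Hopping Hamiltonians along the edges of $G$ also give linear layers. Circuits that receive a gate ordering as an additional input fall outside the definition.

### C. Theoretical guarantees

#### 1. Mixed statistics suffices

Single out one bosonic species $*$. Let $a^\dagger$ be the sum over vertices of the operator that creates $*$ on an empty vertex, truncated at $j$ particles, and let $a$ be its transpose. These operators do not depend on the graph.

**Theorem 1.** *Let $k\ge2$ and $N\ge1$. There is a network with $k+1$ particles, 36 bosonic species and 35 fermionic species that separates every pair of $N$-vertex graphs separated by $k$-WL. Its only linear layers apply $a$ or $a^\dagger$ to selected channels. No network of this form separates a pair that $(k+1)$-WL leaves unseparated.*

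A node then has 72 states, including the empty state, and fits in seven qubits at every level. Methods M1 shows that the linear layers can be taken to be unitary.

Statistics enters the proof through the following result.

**Proposition 1.** *For every finite set $T$ and every subgroup $K\le\mathrm{Sym}(T)$, some unit vector in $M_{7|7}(T)$ has stabiliser exactly $K$.*

No fixed number of bosonic species has this property. With fewer than $|T|$ of them, every basis state is fixed by a transposition, so every vector fixed by $\mathrm{Alt}(T)$ is fixed by $\mathrm{Sym}(T)$. The bosonic question has been studied as orbit equivalence of permutation groups [14]. Our proof in Supplementary Note 1 colours blocks one level at a time, as in work on asymmetric colourings [13, 15]. Theorem 1 is proved in Supplementary Note 2.

#### 2. Pure statistics does not

**Theorem 2.** *Let $s\ge1$ and $k\ge6s+8$. There are two graphs of equal order, separated by $k$-WL, on which every pure network with $s$ species and*

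$$
j\le\Big(1+\frac1{2s+2}\Big)k-4s-9
$$

*particles has equal outputs. This holds at every depth and for any number of channels.*

The proof is in Supplementary Note 3. In particular, the construction of [1] needs more than $5k/4-13$ particles to reach level $k\ge14$, whichever invariant of the induced subgraph initialises it.

**Corollary 1.** *Let $s(k)$ be the least number of species with which pure networks of $k+1$ particles separate all pairs that $k$-WL separates. Then $\sqrt{k/8}-2<s(k)\le k$.*

*Proof.* Put $s=s(k)$. By Theorem 2, either $k<6s+8$ or $k<(2s+2)(4s+10)$. Both imply $k<8(s+2)^2$. The upper bound is in Methods M2. ∎

## II. Discussion

Bosonic and fermionic features can be computed in parallel and combined by arbitrary local functions, and the loss in Theorem 2 remains. The loss disappears when both kinds of particle occur in the same state. A constant number of species then does the work of $k$ distinguishable particles, up to one additional particle.

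Like the expressivity theorem of [1], Theorem 1 assumes exact amplitudes and classical processing between layers. Our local maps are more general than the encoder used there, and we do not bound their cost or the number of shots. Theorem 2 holds despite these allowances.

Three questions remain. We have not determined the smallest adequate pair $(p,q)$. We do not know whether the additional particle is necessary. We also leave open whether the one-species model reaches $k$-WL on all graphs with some number of particles depending only on $k$.

## III. Methods

### M1: Unitary mixing

Let $K$ apply $a$ or $a^\dagger$ to one channel and write the result into an empty channel. The orthogonal evolution $\exp(\alpha(K-K^{\mathsf T}))$ maps $\Psi$ to $\Psi+\alpha K\Psi+O(\alpha^2)$.

There are finitely many graphs on $[N]$, so the pair $(\Psi_S,(K\Psi)_S)$ takes finitely many values. For small $\alpha>0$, a local layer recovers it exactly by dividing the new channel by $\alpha$ and rounding to the nearest possible value. Rounding is equivariant because relabellings are orthogonal and preserve the set of possible values.

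### M2: Distinguishable particles

With $k$ bosonic species, the basis states on an $r$-set that use species $1,\dots,r$ once each are the orderings of that set. Creating species $r+1$ appends a coordinate, and annihilating it sums over that coordinate. Applied to one-hot encodings of tuple colours, these operations and local layers compute (1) with $k$ particles.

### M3: Results used without proof

Besides basic facts on characters and permutation groups [19], we use the following.

- **(F1)** A primitive group of degree $t$ that does not contain $A_t$ has a colouring of its points, with at most four colours, that only the identity preserves [12, 13]. This depends on the classification of finite simple groups.
- **(F2)** Suppose a subgroup of a finite direct power of a nonabelian finite simple group projects onto every factor. Then it is a direct product of full diagonal subgroups, one for each part of some partition of the factors [16].
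- **(F3)** For $k\ge2$, the test $k$-WL separates two graphs exactly when some sentence of $C^k$ does, where $C^k$ is first-order logic with counting quantifiers and $k$ variables [3, 17].
- **(F4)** If a coloured graph $F$ has a tree decomposition with bags of size at most $k$, then the existence of a colour-preserving homomorphism from $F$ is expressible in first-order logic with $k$ variables [18].

---

# Supplementary Information

## Supplementary Note 1: Proof of the stabiliser property (Proposition 1)

We write $\Gamma_\sigma$ for the stabiliser of a colouring $\sigma$, $\Gamma_B$ for a setwise stabiliser, and $H^B$ for the group that $H$ induces on $B$.

Call a group $H$ *loose* on an $H$-set $\Omega$ if there is an equivariant surjection $\Omega\to\Omega'$ such that $|\Omega'|\ge2$ and every element of $H$ of odd order has a fixed point in $\Omega'$. An intransitive action is loose, since we can take $\Omega'$ to be the set of orbits.

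**Supplementary Lemma 1.** *Let $\Gamma\le\mathrm{Sym}(T)$ act on a finite set $\Omega$ with $|\Omega|\ge2$. Then $\Gamma_\sigma$ is loose on $\Omega$ for some colouring $\sigma:T\to[7]$.*

*Proof.* We use induction on $|T|$. If $\Gamma$ is intransitive on $\Omega$, a constant colouring works. Otherwise $\Gamma\ne1$. By passing to a quotient of $\Omega$, we may assume that the action on $\Omega$ is primitive.

Choose an orbit on $T$ with more than one point, and in it a system of minimal blocks of size $t\ge2$. The whole orbit is allowed as a block. For a block $B_0$, the group $P=(\Gamma_{B_0})^{B_0}$ is primitive. Let $T'$ be obtained from $T$ by contracting each block to a point, so that $|T'|<|T|$.

*Case 1: $t\le6$, or $P$ does not contain $A_t$.* Some colouring of $B_0$ with exactly $d\le6$ colours has trivial stabiliser in $P$, by (F1) or by giving all points different colours. Since $\binom7d\ge7$, renaming colours gives seven such colourings $\rho_1,\dots,\rho_7$ with pairwise different sets of colours.

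For each block $B$ choose $g_B\in\Gamma$ with $g_BB_0=B$. Let $\Gamma_0$ be the subgroup of those $g$ for which $g_{gB}^{-1}\,g\,g_B$ is the identity on $B_0$ for every $B$. It acts faithfully on $T'$. By induction, $(\Gamma_0)_{\sigma'}$ is loose on $\Omega$ for some $\sigma':T'\to[7]$.

Define $\sigma$ as $\rho_{\sigma'(B)}\circ g_B^{-1}$ on each block $B$, and as $\sigma'$ elsewhere. An element preserving $\sigma$ maps each block to one with the same set of colours, so it preserves $\sigma'$. It then lies in $\Gamma_0$, because each $\rho_i$ has trivial stabiliser. Conversely, $(\Gamma_0)_{\sigma'}$ preserves $\sigma$. Hence $\Gamma_\sigma=(\Gamma_0)_{\sigma'}$, which is loose.

*Case 2: $t\ge7$ and $P\supseteq A_t$.* Let $Z$ be the kernel of the action of $\Gamma$ on $T'$. If $Z$ acts trivially on $\Omega$, apply induction to $\Gamma/Z$ and extend the resulting colouring to be constant on blocks.

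Assume then that $Z$ acts nontrivially on $\Omega$, and suppose for a contradiction that no $\Gamma_\sigma$ is loose. In particular, every $\Gamma_\sigma$ is transitive on $\Omega$. Let $K$ be the stabiliser of a point of $\Omega$. Then $\Gamma=K\Gamma_\sigma$ for all $\sigma$, so

$$
K\text{ and }\Gamma\text{ have the same orbits on the colourings }T\to[7].
\tag{S1}
$$

For every block $B$, the group $Z^B$ is nontrivial and normal in $(\Gamma_B)^B$, so it contains $\mathrm{Alt}(B)$. Let $A$ consist of the elements of $Z$ that are even on every block. Then $A$ is normal in $\Gamma$, the quotient $Z/A$ is a 2-group, and $A^B=\mathrm{Alt}(B)$. We prove $A\le K$ in three steps.

*a. For every block $B$ and colouring $\sigma':T'\to[7]$, the group $H=K_B\cap K_{\sigma'}$ satisfies $H^B\supseteq\mathrm{Alt}(B)$.*

Take two nonconstant colourings of $B$ with at most five colours and with the same number of points of each colour. Extend both by $\sigma'$, making all other blocks monochromatic. Some colour is repeated in $B$, so an element of $A$ maps one extension to the other. By (S1), so does an element of $K$. That element fixes $B$, the only block that is not monochromatic, and therefore lies in $H$.

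It follows that $H^B$ is 2-transitive, hence primitive. Suppose it does not contain $\mathrm{Alt}(B)$, and take the colouring $\rho$ given by (F1). Two distinct points $x,x'$ have the same colour. Recolour either $x$ or $x'$ with a fifth colour. Some element of $H^B$ maps the first result to the second. It preserves $\rho$ and moves $x$, a contradiction.

*b. For every block $B$, we have $(K\cap A)^B=\mathrm{Alt}(B)$.*

The group $(K\cap Z)^B$ is normal in $(K_B)^B$. By step a it is either trivial or contains $\mathrm{Alt}(B)$.

Suppose it is trivial. Then $K_B/(K\cap Z)$ is a subgroup of $\mathrm{Sym}(T')$ that acts on $B$. By induction, the stabiliser in this group of some colouring $\sigma'$ is loose on $B$. By step a, this stabiliser induces at least $\mathrm{Alt}(B)$. It is therefore primitive on $B$, and it has an element of odd order without fixed points. To obtain one, lift a $t$-cycle if $t$ is odd, or a permutation with cycle lengths $3$ and $t-3$ if $t$ is even, and raise the lift to a suitable power of two. This contradicts looseness.

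Thus $(K\cap Z)^B\supseteq\mathrm{Alt}(B)$. The claim follows because $(K\cap Z)/(K\cap A)$ is a 2-group.

*c. We have $K\cap A=A$.*

By (F2), both groups are products of diagonal subgroups over partitions of the set of blocks. If the groups differ, there are blocks $B\ne B'$ on which $K\cap A$ acts diagonally while $A$ induces $\mathrm{Alt}(B)\times\mathrm{Alt}(B')$. Since $t\ge7$, the diagonal is induced by a unique bijection $\beta:B\to B'$. An element of $K$ fixing both blocks normalises $K\cap A$, and so commutes with $\beta$.

Colour one point $x\in B$ with 2, one point $x'\in B'$ with 3, and everything else with 1. The group $A$ is transitive on these colourings. An element of $K$ relating two of them fixes both blocks, so it preserves the condition $\beta(x)=x'$. This contradicts (S1).

We have shown that the normal subgroup $A$ lies in $K$, so it acts trivially on $\Omega$. Hence $Z^\Omega$ is a nontrivial normal 2-subgroup of the primitive group $\Gamma^\Omega$. Such a primitive group acts by affine maps on a vector space over $\mathbb F_2$. An affine map of odd order fixes the sum of the points in any one of its orbits. Therefore $\Gamma$ itself is loose, which is the required contradiction. ∎

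**Proof of Proposition 1.** Write

$$
M=M_{7|7}(T)=\mathbb R^{[7]^T}\otimes\Lambda ,
$$

where $\Lambda=M_{1|1}(T)$ is the exterior algebra of $\mathbb R^T$. The character of $\Lambda$ is $\chi(g)=\det(I+g)$. An odd cycle of $g$ contributes a factor 2 and an even cycle a factor 0. Thus $\chi$ is positive on elements of odd order and zero on all others.

Let $\Gamma\le\mathrm{Sym}(T)$ properly contain $K$. Apply Supplementary Lemma 1 to $\Omega=\Gamma/K$, obtaining $H=\Gamma_\sigma$ and a quotient $\Omega'$. The $\Gamma$-orbit of $\sigma$ gives a submodule $M'=\mathrm{Ind}_H^\Gamma\Lambda$ of $M$. Writing superscripts for fixed subspaces, Frobenius reciprocity gives

$$
\dim M'^K=\frac1{|H|}\sum_{h\in H}\mathrm{fix}_\Omega(h)\chi(h)
\ \ge\ \frac1{|H|}\sum_{h\in H}\mathrm{fix}_{\Omega'}(h)\chi(h)
\ >\ \frac1{|H|}\sum_{h\in H}\chi(h)=\dim M'^\Gamma .
$$

The first inequality holds because $\mathbb R^{\Omega'}$ is an $H$-submodule of $\mathbb R^\Omega$. The second holds because every element of odd order has a fixed point in $\Omega'$, and the identity has at least two.

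So $M^\Gamma$ is a proper subspace of the nonzero space $M^K$ for every $\Gamma>K$. A real vector space is not a finite union of proper subspaces. Hence some unit vector of $M^K$ is fixed by no larger group. ∎

## Supplementary Note 2: Proof of the simulation (Theorem 1)

Fix $N$ and put $j=k+1$. The species are $*$, together with all pairs consisting of a *mark* in $[5]$ and one of the fourteen species of Proposition 1. This gives 36 bosonic and 35 fermionic species. The states on $S$ that avoid $*$ span $\mathbb R^{[5]^S}\otimes M_{7|7}(S)$.

An *object on $S$* is a finite structure that can be transported along bijections of $S$, such as a function on $S^k$. A *datum* assigns an object on $S$ to each pair $(G,S)$, compatibly with graph isomorphisms. Only finitely many isomorphism classes of objects occur below.

For each class, choose a representative and a unit vector with the same stabiliser, by Proposition 1. Give each class its own channel and transport the vector along bijections. This defines an injective equivariant encoding $\mathrm{enc}$ of objects by unit vectors.

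Call a datum *available* if, after some network of the form in Theorem 1, it is a function of $(G[S],\Psi_S)$. Networks can run in separate channels, so any datum determined by finitely many available data on the same set is available. A local layer can write any equivariant function of available data into the table. We set it to zero on inputs that never occur.

**Supplementary Lemma 2.** *Let $r<j$.*

1. *If a datum $D$ is available on $r$-sets, then the family $(D(G,S\setminus\{v\}))_{v\in S}$ is available on $(r+1)$-sets.*
2. *For every $r$-set $S$ and marking $\mu:S\to[5]$, let each $y\notin S$ either abstain or propose an object on $S$, equivariantly and as a function of available data on $S\cup\{y\}$. Suppose that, for fixed $S$ and $\mu$, all proposals agree. Then the number of proposals and their common value, for all $\mu$, are available on $S$.*

*Proof.* For part 1, write $\mathrm{enc}(D)$ with all marks equal to 1 and apply $a^\dagger$. The component at $S$ in which $v$ carries $*$ is $\mathrm{enc}(D(G,S\setminus\{v\}))$.

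For part 2, write at each $(r+1)$-set the vector

$$
\sum_{y,\mu}|y,*\rangle\otimes|\mu\rangle\otimes\mathrm{enc}(\text{proposal of }y\text{ for }\mu).
$$

Here $y$ ranges over the set, $\mu$ marks its other vertices, and abstentions are omitted. Apply $a$. The component at $S$ with marking $\mu$ is the encoded common proposal multiplied by the number of proposals. Its norm gives the number, and its direction gives the proposal when there is one. ∎

**Proof of Theorem 1.** We show by induction on $t$ that the restriction of $c^t$ to $S^k$ is available whenever $|S|\le k$. For $t=0$ it is determined by $G[S]$.

*a. Reduction to counting types.* Let $|T|\le k-1$ and $y\notin T$. The *type* $\omega(y)$ is the restriction of $c^t$ to $(T\cup\{y\})^k$, with $y$ replaced by a placeholder. It is an object on $T$, so $\mathrm{Sym}(T)$ acts on types. Put

$$
n_T(\omega)=|\{y\notin T:\omega(y)=\omega\}| .
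$$

The $i$-th multiset in (1) is determined by $n_T$ and the restriction of $c^t$ to $T^k$, where $T=\{v_l:l\ne i\}$. By repeated use of part 1 of the lemma, it suffices to make $n_T$ available on $T$.

*b. Counting relative to a reference vertex.* For $y_0\notin T$ and $W\subseteq T$, let $R(y_0,W)$ be the restriction of $n_T$ to the orbit $\mathrm{Sym}(W)\,\omega(y_0)$. We show by induction on $|W|$ that these restrictions are available on $T\cup\{y_0\}$, simultaneously for all choices of $y_0$ and $W$ in that set.

Proposals will be computed on $T\cup\{y_0,y\}$. This set has at most $k+1$ vertices, and by part 1 it has the data of both $T\cup\{y_0\}$ and $T\cup\{y\}$.

If $|W|\le1$, the orbit is a single type. Mark $y_0$, and let every $y$ with $\omega(y)=\omega(y_0)$ propose a fixed trivial object. The number of proposals is $n_T(\omega(y_0))-1$.

Now let $|W|\ge2$. For any $u\in W$, the coset decomposition of $\mathrm{Sym}(W)$ gives

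$$
\mathrm{Sym}(W)\,\omega(y_0)=\bigcup_{u'\in W}\mathcal O_{u,u'},
\qquad
\mathcal O_{u,u'}=\mathrm{Sym}(W\setminus\{u'\})\,(u\ u')\,\omega(y_0).
\tag{S2}
$$

If $\omega(y_0)\in\mathcal O_{u,u'}$, which includes the case $u'=u$, then the restriction of $n_T$ to this orbit is $R(y_0,W\setminus\{u'\})$. It is already available.

Otherwise use the five marks to distinguish

$$
\{y_0\},\qquad\{u\},\qquad\{u'\},\qquad W\setminus\{u,u'\},\qquad T\setminus W .
$$

Every $y$ with $\omega(y)\in\mathcal O_{u,u'}$ proposes $R(y,W\setminus\{u'\})$. All proposals agree, because each is the restriction of $n_T$ to the same orbit $\mathcal O_{u,u'}$. If there is no proposal, then $n_T$ vanishes on that orbit. Part 2 and (S2) make $R(y_0,W)$ available.

*c. Removing the reference.* Treat each isomorphism class of types separately. The types on $T$ in one class form a single $\mathrm{Sym}(T)$-orbit. Every $y$ with a type in that orbit proposes $R(y,T)$ to $T$. Again the proposals agree. Thus $n_T$ is available on $T$, which completes the induction on $t$.

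*d. Readout.* Refinement on any two $N$-vertex graphs is stable after $2N^k$ rounds. At that round, let $\phi$ count, by colour, the tuples whose set of entries is exactly $S$. The sum over $S$ is the $k$-WL histogram.

*e. Upper bound.* Order $S$ as a tuple $\bar x$ and use this ordering to transport $\Psi_S$ to $M_{p|q}([|S|])$. By induction over the layers, the resulting vector depends only on the $C^{k+1}$-type of $\bar x$. Local layers use only the induced subgraph and the current vector. The operator $a^\dagger$ uses subtuples. The operator $a$ sums over one further vertex, and involves at most $k+1$ variables. The output is therefore determined by the numbers of tuples of each type, and (F3) finishes the proof. ∎

## Supplementary Note 3: Proof of the lower bound (Theorem 2)

Put

$$
m=s+1,\qquad w=\Big\lfloor\frac{k-2}{2m}\Big\rfloor-1,\qquad L=2(2m+1)w .
$$

Then $w\ge2$ and $2m(w+1)+2\le k$. Since $w>(k-2)/(2m)-2$, we also have

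$$
(2m+1)w>\Big(1+\frac1{2m}\Big)k-4m-5 .
$$

The right side is the bound in Theorem 2. It is therefore enough to treat $j<(2m+1)w$, and then $L>2j$.

*a. The base graph.* The base graph $X$ has $w$ rows and $L$ columns. Row $i$ contains:

- *thick layers* $U_{i,1},\dots,U_{i,L}$, each with $2m+1$ vertices, one of which is the *guard* $g_{i,c}$;
- *thin layers* $T_{i,1},\dots,T_{i,L-1}$, each divided into two halves of size $m$.

Every vertex of $T_{i,c}$ is joined to every vertex of $U_{i,c}\cup U_{i,c+1}$. The guards in column $c$ form a path $g_{1,c},\dots,g_{w,c}$, whose first edge we call $e_c$.

For a thin layer $T$ with halves $T^+$ and $T^-$, let $Q_T=\mathrm{Sym}(T^+)\times\mathrm{Sym}(T^-)$. For $\pi\in Q_T$, let $\epsilon(\pi)\in\mathbb F_2$ be the parity of its action on $T^+$ alone.

*b. The graphs.* Let $E(v)$ be the set of edges at a vertex $v$ of $X$. The *fibre* of $v$ consists of triples $(v,x,o)$ with $x\in\mathbb F_2^{E(v)}$. If $v$ is a guard, $o$ specifies an element $o_T\in Q_T$ for each adjacent thin layer $T$. Otherwise $o$ is empty. We require

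$$
\sum_{e\in E(v)}x_e=\sum_T\epsilon(o_T).
\tag{S3}
$$

For $b\in\mathbb F_2^{E(X)}$, the graph $G_b$ joins $(v,x,o)$ to $(v',x',o')$ when $e=vv'$ is an edge of $X$ and $x_e+x'_e=b_e$.

We also add *pointers*. For each vertex $z=(g,x,o)$ in the fibre of a guard, and each $t$ in an adjacent thin layer $T$, add a vertex $(z,t)$. Join it to $z$ and to the whole fibre of $o_T(t)$.

Give the fibre of each thick vertex its own colour. Give all fibres of one thin layer a common colour, and give $(z,t)$ the colour $(g,t)$.

To remove the colours, let $N_0$ be the number of vertices so far. For the $l$-th colour, add a hub adjacent to all vertices of that colour, and attach leaves until the hub has degree $N_0+l$. The colour class then consists of the non-leaf neighbours of the unique vertex of that degree, so it is definable in $C^2$. All the graphs $G_b$ have the same vertex set. Every permutation below fixes the hubs and leaves.

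Our two graphs are $G_0$ and $G_{1_{e_1}}$, where $1_e$ denotes the indicator vector of an edge.

*c. Separation by $k$-WL.* Form a pattern $F$ from $X$ by adding, for every guard $g$ and adjacent thin vertex $t$, a common neighbour of colour $(g,t)$. Each vertex of $X$ takes the colour of its fibre. Zero vectors and identity permutations give a colour-preserving homomorphism $F\to G_0$.

Conversely, take a colour-preserving homomorphism $F\to G_b$. If a guard maps to $(g,x,o)$, its pointers force each adjacent $t\in T$ into the fibre of $o_T(t)$. So the two guards of $T$ have the same $o_T$, and the image contains exactly one vertex of every fibre. These vertices are adjacent along all edges of $X$. Summing (S3) over them counts each $\epsilon(o_T)$ twice and gives $\sum_eb_e=0$. Hence $F$ has no such homomorphism to $G_{1_{e_1}}$.

To decompose $F$, list the pairs $(c,i)$ in lexicographic order and take the path of bags

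$$
\bigcup_{i'\le i}T_{i',c}\ \cup\ \bigcup_{i'\ge i}T_{i',c-1}\ \cup\ \{g_{i-1,c},\,g_{i,c}\},
$$

omitting terms that do not exist. Every thin vertex and every guard occurs in an interval of bags, and every edge between such vertices lies in a bag. Each remaining vertex has at most $4m$ neighbours, all in one bag, and can be placed in a leaf bag with them. All bags have size at most $2m(w+1)+2\le k$. By (F4) and (F3), $k$-WL separates the two graphs.

*d. Moving a twist.* Say that a set $S$ *occupies* a vertex $v$ of $X$ if it contains a vertex of the fibre of $v$, or a pointer $(z,t)$ with $z$ in that fibre. Assign each particle of $S$ to the row of the vertex it occupies, if there is one. A column is *clean* for $S$ if none of its guards is occupied.

If $d\in\mathbb F_2^{E(v)}$ has even weight, the *translation* $x\mapsto x+d$ permutes the fibre of $v$, carrying the pointers $(z,t)$ of that fibre along. It maps $G_b$ to $G_{b+d}$. Composing translations along a path gives the following rule.

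> If the edges $e$ and $e'$ both touch one connected set of unoccupied vertices, some permutation fixes $S$ pointwise and maps every $G_b$ to $G_{b+1_e+1_{e'}}$.

**Supplementary Lemma 3.** *Let $|S|<(2m+1)w$, and let $|S,\sigma\rangle$ be a basis state of $M_{s|0}(S)$ or $M_{0|s}(S)$. Let $c<c'$ be clean columns. Then some permutation fixes the vector $|S,\sigma\rangle$ and maps $G_b$ to $G_{b+1_{e_c}+1_{e_{c'}}}$, for every $b$ supported on $\{e_1,\dots,e_L\}$.*

*Proof.* Some row $i$ has at most $2m$ particles, so each of its thick layers has an unoccupied vertex. Suppose each of its thin layers between columns $c$ and $c'$ also has one. Then the guards of these two columns lie in a connected set of unoccupied vertices, and the rule applies.

Otherwise the particles of row $i$ consist of exactly one in each fibre of a thin layer $T$ between the two columns. Each half of $T$ has $s+1$ vertices, so two of its particles have the same species. Let $\pi\in Q_T$ exchange one such pair of base vertices in each half. Then $\epsilon(\pi)=1$.

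Let $g,g'$ be the left and right guards of $T$, and choose column edges $f,f'$ incident with them. Define a permutation as follows.

- Move the fibre of each $t\in T$ to that of $\pi(t)$, identifying edges by their thick endpoints.
- In the two adjacent thick layers, permute the coordinates of $x$ according to $\pi$.
- At $g$ and $g'$, also replace $o_T$ by $\pi o_T$, and flip the coordinate at $f$ and at $f'$ respectively.
- Send each pointer $(z,t)$ to $(z',t)$, where $z'$ is the image of $z$.

The flips preserve (S3). Since $b$ vanishes on the edges at $T$, this permutation maps $G_b$ to $G_{b+1_f+1_{f'}}$. It fixes every particle except the four selected ones.

Let $t,t'$ be an exchanged pair, with particle vectors $x,x'$. Translate both fibres by the even vector $d=x+x'$. The two particles are now exactly exchanged. This translation changes $b$ on both $ut$ and $ut'$ for each thick vertex $u$ selected by $d$. Every such $u$ is unoccupied, and a translation at $u$ cancels the change. Do this for both pairs.

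Finally, $g$ is joined to the guards of column $c$ by an unoccupied path, and so is $g'$ to those of column $c'$. The rule moves the changes at $f$ and $f'$ to $e_c$ and $e_{c'}$.

The resulting permutation acts on $S$ as two transpositions, each within one species. It preserves $\sigma$ and is even, so it fixes $|S,\sigma\rangle$ for either statistics. ∎

*e. Induction over the network.* From now on $b$ is supported on the edges $e_c$, and we write $b=(b_1,\dots,b_L)$. We claim that, after every layer of a pure network run on $G_b$,

$$
\Psi_S\text{ is independent of }b_c\text{ whenever column }c\text{ is clean for }S.
\tag{S4}
$$

This holds for the zero table. Local layers preserve it, because $G_b[S]$ is independent of the same coordinates.

Consider a linear layer, and let $h(b)$ be one coordinate of $(K_{G_b}\Psi)_S$. It is a sum of contributions from sets $S'$ with $|S'|\le j$. Since $L>2j$, some column is clean for $S\cup S'$. The contribution of $S'$ is independent of the coordinate of that column, by (S4) and Definition 3. Thus $h$ is a sum of functions, each of which omits at least one coordinate that is clean for $S$.

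Fix the coordinates that are not clean for $S$. By equivariance and Supplementary Lemma 3, flipping any two clean coordinates leaves $h$ unchanged. Hence

$$
h(b)=\alpha+\beta\,(-1)^{\sum_{c\text{ clean}}b_c}
$$

for constants $\alpha$ and $\beta$. A function that omits a clean coordinate is orthogonal to this parity function. Therefore $\beta=0$, and (S4) is preserved. Exponentials preserve it as well, by their power series.

The output is a sum over $S$ of functions that each omit a coordinate of $b$. By Supplementary Lemma 3 with $S=\varnothing$, it depends only on the parity of $b$. The same orthogonality argument shows that it is constant. In particular, it agrees on $G_0$ and $G_{1_{e_1}}$, which proves Theorem 2. ∎
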